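\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\FI}{\mathcal I}
\newcommand{\kb}{\bar k}
\newcommand{\eps}{\varepsilon}

\title{How large must the margins be?\\ Thresholds for model comparison with composite likelihood\\ in mixed models with large clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many observations the margins of a composite likelihood must contain for its information criterion to reproduce the decisions of AIC. The setting is a correctly specified, regular mixed model with Gaussian random effects and log-concave conditional likelihood. The $d$ observations in a cluster are conditionally i.i.d., and the number of clusters tends to infinity before $d$ does. For margins of size $k\to\infty$, the asymptotic covariance of the within-cluster estimates is the full likelihood term, of order $1/d$, plus an explicit matrix divided by $k^2$. The two criteria then agree on between-cluster parameters. On within-cluster parameters for which that matrix is non-zero, they agree if and only if $k/\sqrt d\to\infty$. Far below this threshold their decisions are independent, and the composite criterion has no local power on the scale of AIC. For comparisons involving both kinds of parameter, they agree if and only if $k/d\to1$. In random-intercept probit regression with categorical covariates and distinct linear predictors, every estimating function built from margins of bounded size has efficiency $O(1/d)$ for the slopes. In contrast, under a tail condition met by linear, logistic and Poisson models, explicit signed weights restore full efficiency and agreement with margins of size $d^{\epsilon}$, for any $\epsilon>0$.
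\end{abstract}

\section{Introduction}

A composite marginal likelihood replaces a joint density by a product of marginal densities, most often bivariate ones; see Varin \emph{et al.}~\cite{VRF}. Ng and Joe~\cite{NJ} asked whether this replacement changes which model is selected. For independent clusters of fixed size $d$, they compared AIC with the composite likelihood criterion CLAIC of Varin and Vidoni~\cite{VV} under local alternatives. Their simulations with small Gaussian clusters showed that the criteria usually agree, that the disagreement depends on which parameters are perturbed, and that trivariate margins bring CLAIC closer to AIC than bivariate ones.

This leaves open how large the margins must be when the clusters are large. We answer that question for mixed-effects models with conditionally i.i.d.\ observations, under the regularity conditions of Appendix~\ref{app-ass}. With $n$ clusters and margins of large size $k$, the within-cluster estimates have asymptotic covariance matrix
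\begin{equation}\label{eq-law}
\frac1n\Bigl\{\frac{A^{-1}}{d}+\frac{A^{-1}\Omega A^{-1}}{k^2}\Bigr\}
\end{equation}
to leading order, with explicit $A$ and $\Omega$. The first term is that of maximum likelihood. The second does not decrease as observations are added to the clusters, and it is non-zero in random-intercept logit and probit regression whenever some slope is non-zero. Formula \eqref{eq-law} leads to the joint limit law of the two decisions, with a phase transition at $k\asymp\sqrt d$. We also treat pairwise and other bounded orders in binary regression, and we show that signed weights can break the square-root barrier.

The efficiency of pairwise likelihood for clustered data was studied by Renard \emph{et al.}~\cite{RMG} and Joe and Lee~\cite{JL}. Mardia \emph{et al.}~\cite{MKHT} identified models in which it is fully efficient, and Cox and Reid~\cite{CR} noted that strong dependence in a long vector can make it inconsistent. For working independence in linear regression, the loss caused by covariates that vary both within and between clusters is known (Mancl and Leroux~\cite{ML}). Higher orders have been examined numerically (Castruccio \emph{et al.}~\cite{CHG}), and weights have been optimized over given components (Lindsay \emph{et al.}~\cite{LYS}, Huang and Ferrari~\cite{HF}). To our knowledge, the order needed for efficiency or for agreement with AIC has not been determined before.

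Three ideas come from elsewhere. The function $\psi$ that defines $\Omega$ is the leading bias of an integrated likelihood score, found for panel data by Arellano and Bonhomme~\cite{AB}. Here it has mean zero and acts as noise. A similar balance between a bias $1/k$ and a standard error $d^{-1/2}$ occurs when estimators are averaged over subsamples (Zhang \emph{et al.}~\cite{ZDW}). Our signed weights are a Richardson extrapolation, as in the panel jackknife of Dhaene and Jochmans~\cite{DJ}; negative weights in composite likelihoods appear in \cite{CR,LYS}.

Section~\ref{sec-def} describes the models and criteria. Section~\ref{sec-main} states the theorems, Section~\ref{sec-ex} gives examples, and Section~\ref{sec-disc} discusses the scope of the results. Assumptions and proofs are in the Appendix.

\section{Composite likelihood and information criteria}\label{sec-def}

\subsection{Model}

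There are $n$ i.i.d.\ clusters. A cluster has an observed covariate $U$ and an unobserved random effect $b\in\mathbb R^r$. Given $U$, the effect is $N(\mu(U;\alpha),\Psi(\alpha))$, with density $\pi$. Given $(U,b)$, the observations $O_j=(X_j,Y_j)$, $j=1,\ldots,d$, are i.i.d. The covariate $X_j$ is independent of $b$ given $U$, and the laws of the covariates involve no parameter. The conditional log-density of the response is $\ell(O_j;b,\beta)$, which is concave in $b$. Dependence on $U$ is usually suppressed.

The parameter is $\theta=(\beta,\alpha)$. We call $\beta$ the \emph{within-cluster} parameter and $\alpha$ the \emph{between-cluster} parameter. The latter contains the means and variance components of the random effects, and the coefficients of cluster-level covariates.

We call the model \emph{regular} at $\theta_0$ if it satisfies A1, A2, A4 and one of A3, A3$'$ in Appendix~\ref{app-ass}. With bounded non-degenerate covariates, A3 covers linear, logistic and Poisson regression with random intercepts and slopes. Assumption A3$'$ covers probit regression with a random intercept. All quantities are evaluated at $\theta_0$ unless stated otherwise.

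\subsection{Composite likelihood}

Let $f_S$ be the density of $(Y_j)_{j\in S}$ given the covariates. The composite log-likelihood of a cluster is
\begin{equation}\label{eq-cl}
\sum_{\emptyset\ne S\subset\{1,\ldots,d\}}w_S\log f_S .
\end{equation}
Unless stated otherwise, the weights are non-random, non-negative and sum to one. Write
\[
\kb=\sum_S w_S|S|,\qquad k_0=\min\{|S|:w_S>0\}
\]
for the mean and the smallest margin size. The weights are \emph{balanced} if $w_S$ depends only on $|S|$. The \emph{$k$-wise} log-likelihood $\bar\ell_k$ is the average of $\log f_S$ over $|S|=k$. Thus $k=2$ gives the pairwise likelihood and $k=d$ the full likelihood.

Let $u$ be the gradient of \eqref{eq-cl}, and let $\FI_k$ be the Fisher information in $k$ observations of one cluster. Put
\[
H=\sum_Sw_S\FI_{|S|},\qquad J=\Cov(u),\qquad V=H^{-1}JH^{-1}.
\]
The composite likelihood estimator $\hat\theta$ has asymptotic covariance matrix $V/n$.

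\subsection{Composite likelihood information criteria}

If $L_{\rm CL}$ is the sum of \eqref{eq-cl} over the clusters, then
\[
\mathrm{CLAIC}=-2L_{\rm CL}(\hat\theta)+2\tr(JH^{-1}),
\]
with $H$ and $J$ estimated consistently. The model with the smaller value is selected. For the full likelihood the penalty is twice the number of parameters, and the criterion is AIC.

\section{Main theorems}\label{sec-main}

The results involve the following functions:
\begin{align*}
G(b)&=\E(-\partial_b^2\ell\mid U,b), &
a(b)&=\E(\partial_\beta\ell\,\partial_b\ell^{T}\mid U,b)\,G(b)^{-1},\\
e(O;b)&=\partial_\beta\ell-a(b)\,\partial_b\ell, &
q(b)&=\partial_\alpha\log\pi(b),\\
\psi(b)&=-\pi(b)^{-1}\operatorname{div}_b\{a(b)\pi(b)\}.
\end{align*}
The divergence is taken row by row. The function $e$ is the efficient score for $\beta$ when $b$ is treated as a nuisance parameter. Define
\[
A=\Cov(e),\qquad \FI_\alpha=\Cov(q),\qquad
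\psi^\perp=\psi-\E(\psi q^T)\FI_\alpha^{-1}q,\qquad \Omega=\Cov(\psi^\perp).
\]
Moving the random effects along $a(b)$ is the best way to imitate a change in $\beta$, and $\psi$ is the score of that movement. So $\Omega=0$ exactly when, to first order, the movement can be absorbed by a change in $\alpha$.

\begin{theorem}[Covariance of the composite likelihood estimator]\label{th-var}
Suppose that the model is regular. As $k_0\to\infty$, uniformly in $d$ and in balanced weights,
\begin{equation}\label{eq-var}
V_{\beta\beta}=\frac{A^{-1}}d+\frac{A^{-1}\Omega A^{-1}}{\kb^2}+o\Bigl(\frac1d+\frac1{\kb^2}\Bigr),
\qquad V_{\alpha\alpha}=\FI_\alpha^{-1}+o(1).
\end{equation}
Under A3, the last remainder is $O(1/d+1/k_0^2)$. For unbalanced weights, $V$ is at least as large, in the order of positive semidefinite matrices, as for the balanced weights with the same total on each margin size.
\end{theorem}

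Taking $k_0=\kb=d$ shows that maximum likelihood has asymptotic covariances $A^{-1}/d$ and $\FI_\alpha^{-1}$ to leading order. Hence, if $\Omega\ne0$ and $k_0\to\infty$, balanced weights are asymptotically efficient if and only if $\kb/\sqrt d\to\infty$.

We turn to model comparison. Model 2 is the model above. Model 1 fixes a subvector $\zeta=(\zeta_1,\zeta_2)$ at its value in $\theta_0$, where $\zeta_1$ consists of $m_1$ components of $\beta$ and $\zeta_2$ of $m_2$ components of $\alpha$. Let $m=m_1+m_2\ge1$. The true parameter is obtained from $\theta_0$ by adding $h_1/\sqrt{nd}$ to $\zeta_1$ and $h_2/\sqrt n$ to $\zeta_2$. These are the scales on which AIC has non-trivial power, and $h_1=0$, $h_2=0$ is allowed.

Limits are taken as $n\to\infty$ and then $d\to\infty$. We say that the criteria \emph{agree} if the probability that they select different models tends to zero. Put
\[
B_1=(A^{-1})_{\zeta_1\zeta_1},\qquad B_2=(\FI_\alpha^{-1})_{\zeta_2\zeta_2},\qquad
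\Gamma=B_1^{-1/2}(A^{-1}\Omega A^{-1})_{\zeta_1\zeta_1}B_1^{-1/2}.
\]
Let $Z_1\sim N(B_1^{-1/2}h_1,I)$, $Z_2\sim N(B_2^{-1/2}h_2,I)$ and $D\sim N(0,\Gamma)$ be independent.

\begin{theorem}[Joint law of the two decisions]\label{th-dec}
Suppose that the model is regular, the weights are balanced and $k_0\to\infty$. The indicators that AIC and CLAIC select model 2 converge jointly in law to the indicators of $|Z_1|^2+|Z_2|^2>2m$ and of the event given below.
\begin{enumerate}
\item[(1)] If $m_1=0$, the event is $|Z_2|^2>2m$. The criteria agree.
\item[(2)] If $m_2=0$, $\Gamma\neq0$ and $d/\kb^2\to\tau\in[0,\infty]$, the event is
\[
|Z_1+\sqrt\tau D|^2>2(m+\tau\tr\Gamma)\quad\text{if }\tau<\infty,
\qquad |D|^2>2\tr\Gamma\quad\text{if }\tau=\infty .
\]
The criteria agree if and only if $\kb/\sqrt d\to\infty$. This condition remains necessary for unbalanced weights.
\item[(3)] If $m_1,m_2\ge1$ and $\kb/d\to\kappa\in[0,1]$, the event is
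\[
\kappa|Z_1|^2+|Z_2|^2>2(\kappa m_1+m_2).
\]
The criteria agree if and only if $\kb/d\to1$.
\end{enumerate}
\end{theorem}

In (2) with $\kb=o(\sqrt d)$, the limiting decision of CLAIC is independent of that of AIC and does not depend on $h_1$. Sz\'ekely and Bakirov~\cite{SB} proved that a non-negative quadratic form in centered Gaussian variables exceeds $x$ times its mean with probability at most $P(\chi_1^2>x)$, for $x\ge1.54$. So CLAIC selects model 2 with limiting probability below $0.158$, even when $h_1$ is so large that AIC nearly always selects it. Part (3) has a different cause. For $\sqrt d\ll\kb\ll d$ the estimator is efficient, but CLAIC gives the within-cluster evidence a vanishing weight.

The next theorem identifies the null space of $\Omega$ in binary regression and removes the condition $k_0\to\infty$.

\begin{theorem}[Binary regression]\label{th-bin}
Let $P(Y_j=1\mid X_j,b)=F(b+X_j^T\beta)$ with $b\sim N(\mu,\sigma^2)$ and $\alpha=(\mu,\sigma^2)$, where $F$ is the logistic or the standard normal distribution function. Suppose that there is no $U$, and that $X$ is bounded with non-singular covariance matrix.
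\begin{enumerate}
\item[(1)] The matrices $\Omega$ and $\Cov\{\E(X\mid X^T\beta)\}$ have the same null space. In particular, $\Omega\neq0$ whenever $\beta\ne0$.
\end{enumerate}
Suppose further that $X$ has finite support, on which $x\mapsto x^T\beta$ is one-to-one.
\begin{enumerate}
\item[(2)] For the probit link and every $K$, there is $c_K>0$, independent of $d$, with the following property. If an unbiased estimating function with non-singular sensitivity matrix is a sum of terms that each involve at most $K$ observations of a cluster, then its sandwich covariance matrix is at least $c_KI$.
\item[(3)] Let $\sigma^2>0$ be arbitrary for the probit link, and outside a countable set depending on $(\beta,\mu)$ for the logit link. There are $c,C>0$ such that the $k$-wise likelihood satisfies
\[
c\Bigl(\frac1d+\frac1{k^2}\Bigr)I\le V_{\beta\beta}\le C\Bigl(\frac1d+\frac1{k^2}\Bigr)I
\qquad\text{for all }2\le k\le d .
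\]
If $m_2=0$, then for any sequence $k=k(d)\ge2$ the criteria agree if and only if $k/\sqrt d\to\infty$. Their decisions are asymptotically independent if $k/\sqrt d\to0$.
\end{enumerate}
\end{theorem}

Part (2) allows conditional densities, negative weights and weights that depend on the covariates in the margin. In this model, therefore, the efficiency $O(1/d)$ is a property of low-order information itself.

Once the margins may grow, the square-root barrier can be removed. Fix $L\ge2$, and regard $\bar\ell_k/k$ as a function of $1/k$. Interpolate it by a polynomial at the sizes $k,2k,\ldots,Lk$, evaluate at $1/d$, and multiply by $d$. This gives the composite log-likelihood
\begin{equation}\label{eq-rich}
\sum_{l=1}^Lv_l\,\bar\ell_{lk},\qquad
v_l=\frac d{lk}\prod_{\substack{1\le j\le L\\ j\ne l}}\frac{k/d-1/j}{1/l-1/j}.
\end{equation}
The weights depend on neither the model nor the data. The matrices $H,J,V$ and the criterion are defined as before.

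\begin{theorem}[Signed weights]\label{th-rich}
Suppose that A1--A4 hold, including A3. Let $Lk\le d$ and $k^L/d\to\infty$. For \eqref{eq-rich}, the matrix $H$ is positive definite for large $d$, and
\[
dV_{\beta\beta}\to A^{-1},\qquad V_{\alpha\alpha}\to\FI_\alpha^{-1}.
\]
Moreover, CLAIC and AIC agree for all $m_1,m_2,h_1,h_2$.
\end{theorem}

Taking $L>1/\epsilon$ shows that margins of size at most $d^{\epsilon}$ suffice. This includes case (3) of Theorem~\ref{th-dec}, where the $k$-wise likelihood needs almost the whole cluster.

\section{Examples}\label{sec-ex}

\begin{example}[Gaussian clusters with exchangeable dependence]\label{ex-gauss}
Let $Y_j=\beta X_j+b+\epsilon_j$, where $b$ and the errors $\epsilon_j$ are normal with true variances one. Let $X_j=U+X_j'$, where $U$ and the $X'_j$ are independent and bounded, with mean zero and variance one. The slope is orthogonal to the other parameters. For the slope, $a=U$ and $\psi=U(b-\mu)$, so $A=\Omega=1$.

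Here the calculation is exact. The information for the slope in $k$ observations is $k$, and the score has conditional mean $U(b-\mu)k/(k+1)$ given $(U,b)$. For \emph{any} non-negative weights on margins of size at most $K$, we therefore have $H=\kb$ and $J\ge\kb^2/(K+1)^2$. The efficiency is at most $(K+1)^2/d$, with no condition on $k_0$.

The $k$-wise score is a bilinear form in the covariates and the residuals. Its matrix has eigenvalue $k/\{d(k+1)\}$ on constant vectors and $k(kd-1)/\{d(d-1)(k+1)\}$ on their orthogonal complement. The efficiency is thus
\[
\frac{(x+d-1)^2}{d(x^2+d-1)},\qquad x=\frac{d^2-1}{kd-1}.
\]
Table~\ref{tab} gives some values. The loss is small at $d=4$, the cluster size in the simulation tables of \cite{NJ}, and already severe at $d=25$.
\end{example}

\begin{table}[ht]
\centering
\caption{Efficiency of the $k$-wise estimator of the slope in Example~\ref{ex-gauss}}\label{tab}
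\begin{tabular}{lcccc}
\hline
 & $d=4$ & $d=25$ & $d=100$ & $d=400$\\
\hline
$k=2$ & 0.871 & 0.290 & 0.085 & 0.022\\
$k=3$ & 0.980 & 0.442 & 0.144 & 0.039\\
$k=10$ & -- & 0.928 & 0.597 & 0.241\\
\hline
\end{tabular}
\end{table}

\begin{example}[Selecting an interaction]
In Theorem~\ref{th-bin}, let $X$ consist of two binary factors and their product, with all four combinations possible. Model 1 omits the interaction. Suppose that $0,\beta_1,\beta_2,\beta_1+\beta_2$ are distinct and that $\sigma^2$ is as in part (3). Let the true interaction be $h/\sqrt{nd}$. For pairwise likelihood, or any other fixed order $k\ge2$, the proof of that theorem shows that CLAIC includes the interaction with limiting probability $P(\chi_1^2>2)\approx0.157$ for every $h$. The corresponding probability for AIC tends to one as $|h|\to\infty$.
\end{example}

\begin{example}[Models with $\Omega=0$]
In log-linear Poisson regression with a random intercept and no $U$, the function $a$ is constant. Then $\psi$ is a multiple of the score for $\mu$, and $\Omega=0$. In Example~\ref{ex-gauss}, giving $U$ its own coefficient in the mean of $b$ also makes $\Omega=0$. The second term of \eqref{eq-law} can thus sometimes be removed by enlarging the between-cluster model.
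\end{example}

\section{Discussion}\label{sec-disc}

The score of a margin of size $k$ has a conditional bias of order one, given the random effect, and a sensitivity of order $k$. All margins in a cluster share this bias, so averaging over them does not reduce it. This explains the threshold $\sqrt d$, and it shows why good agreement in small clusters is no guide to large ones. The matrices $A$ and $\Omega$ involve only one observation and the random effect. They can be computed from a fitted model to estimate the loss in \eqref{eq-law} without evaluating the full likelihood.

Several questions remain. We have assumed correct specification and taken the limits in $n$ and $d$ in succession. When $\Gamma=0$, the condition $\kb/\sqrt d\to\infty$ need not be necessary. Outside Example~\ref{ex-gauss}, we have not excluded cancellation between margins of bounded and of growing size. Crossed and spatial random effects, whose dimension grows with the data, require other arguments.

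\appendix
\section{Proofs}

\subsection{Assumptions}\label{app-ass}

Call a function of $(U,b)$ \emph{tame} if its norm is at most $Ce^{C|b|}$ for some constant $C$.

\begin{itemize}
\item[A1:] The functions $\mu$ and $\Psi$ are smooth in $\alpha$, and $\mu$ and $\partial_\alpha\mu$ are bounded in $U$. The matrices $\Psi$, $\FI_\alpha$ and $A$ are positive definite.
\item[A2:] The function $\ell$ is smooth in $(b,\beta)$ and concave in $b$. For each partial derivative $\partial\ell$ of positive order and each $p\ge1$, the function $\E\{\sup_{|t|\le1}|\partial\ell(O;b+t)|^p\mid U,b\}$ is tame.
\item[A3:] The matrix $G(b)^{-1}$ is tame.
\item[A3$'$:] The effect $b$ is scalar, $X$ is bounded, and $P(Y=1\mid X,U,b)=\Phi(b+X^T\beta)$ for a binary $Y$.
\item[A4:] The point $\theta_0$ is interior, and derivatives may be taken under integral signs. For fixed $d$ and positive definite $H$, the estimators are consistent local maximizers and the usual quadratic expansions hold as $n\to\infty$, as in \cite{NJ}.
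\end{itemize}

By A1, tame functions have moments of all orders. We write $\|\cdot\|_p$ for the $L^p$ norm and $\|\cdot\|=\|\cdot\|_2$. Superscripts $\beta$ and $\alpha$ denote blocks of vectors. In Sections~\ref{app-var}--\ref{app-rich}, random remainders are measured in $L^2$.

\subsection{Proof of Theorem~\ref{th-var}}\label{app-var}

Let $s_k$ be the score of $O_1,\ldots,O_k$, and let $\bar s_k$ be the gradient of $\bar\ell_k$. Define
\[
W_k(b)=\sum_{j=1}^ke(O_j;b),\qquad \rho_k=s_k-(W_k,0),\qquad M_k=\E(\rho_k\mid U,b),
\]
where $W_k$ is evaluated at the true effect. Since $\E(W_k\mid U,b)=0$, we also have $M_k=\E(s_k\mid U,b)$ and $\Cov(W_k)=kA$. Lemma~\ref{lem-first} below gives
\begin{equation}\label{eq-first}
\|\rho_k^\beta\|=o(\sqrt k),\qquad \|\rho_k^\alpha-q\|\to0,\qquad \|M_k-(\psi,q)\|\to0 .
\end{equation}

Given $(U,b)$, the average of $\rho_k$ over all subsets of size $k$ is a $U$-statistic. Its Hoeffding decomposition \cite{Ho} gives
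\begin{equation}\label{eq-hoef}
\bar s_k=\frac kd(W_d,0)+M_k+\frac1d\sum_{j=1}^dN_k(O_j)+R_k,
\end{equation}
where $N_k(O_1)=k\{\E(\rho_k\mid U,b,O_1)-M_k\}$ and $R_k$ collects the components of order at least two. Averaging multiplies the variance of the component of order $s$ by $\binom ks/\binom ds\le(k/d)^s$. Hence, coordinate by coordinate,
\begin{equation}\label{eq-hb}
\Bigl\|\frac1d\sum_jN_k(O_j)+R_k\Bigr\|\le\sqrt{\frac kd}\,\|\rho_k-M_k\|,\qquad
\|R_k\|\le\frac kd\|\rho_k-M_k\|.
\end{equation}

For balanced weights, $u=\sum_kw_k\bar s_k$ with $w_k=\sum_{|S|=k}w_S$. By \eqref{eq-first}--\eqref{eq-hb},
\begin{equation}\label{eq-u}
u^\beta=\frac{\kb}dW_d+\psi+o\Bigl(1+\frac{\kb}{\sqrt d}\Bigr),\qquad u^\alpha=q+o(1).
\end{equation}
The first bound in \eqref{eq-first} gives $(\FI_k)_{\beta\beta}=k\{A+o(1)\}$. Since $s_k^\alpha$ is the conditional mean of $q$ given the data, $\E\{s_k(s_k^\alpha)^T\}=\E(s_kq^T)=\E(M_kq^T)$. Therefore
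\begin{equation}\label{eq-H}
H_{\beta\beta}=\kb\{A+o(1)\},\qquad H_{\beta\alpha}\to\E(\psi q^T),\qquad H_{\alpha\alpha}\to\FI_\alpha .
\end{equation}
Let $\varphi=H^{-1}u$, so that $V=\Cov(\varphi)$. Block inversion yields
\begin{align*}
\varphi^\beta&=(H_{\beta\beta}-H_{\beta\alpha}H_{\alpha\alpha}^{-1}H_{\alpha\beta})^{-1}(u^\beta-H_{\beta\alpha}H_{\alpha\alpha}^{-1}u^\alpha)
=A^{-1}\Bigl(\frac{W_d}d+\frac{\psi^\perp}{\kb}\Bigr)+o\Bigl(\frac1{\sqrt d}+\frac1{\kb}\Bigr),\\
\varphi^\alpha&=H_{\alpha\alpha}^{-1}(u^\alpha-H_{\alpha\beta}\varphi^\beta)=\FI_\alpha^{-1}q+o(1).
\end{align*}
The variables $W_d$ and $\psi^\perp$ are uncorrelated, which proves \eqref{eq-var}.

Under A3, Lemma~\ref{lem-exp} and \eqref{eq-hb} give $\|u^\alpha-q\|=O(1/k_0+d^{-1/2})$ and $H_{\alpha\alpha}=\FI_\alpha+O(1/k_0)$. Thus $\|\varphi^\alpha-\FI_\alpha^{-1}q\|=O(1/k_0+d^{-1/2})$. Each marginal score is a conditional mean of $s_d$, so
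\begin{equation}\label{eq-sens}
H=\E(us_d^T),\qquad \E(\varphi s_d^T)=I .
\end{equation}
In particular $\E(\varphi^\alpha q^T)=I$, and $V_{\alpha\alpha}-\FI_\alpha^{-1}=\Cov(\varphi^\alpha-\FI_\alpha^{-1}q)$ has the stated order.

Finally, averaging an unbalanced score over all permutations of the observations gives the corresponding balanced score. This leaves $H$ unchanged. By exchangeability and Jensen's inequality, it does not increase $J$. \qed

\subsection{Proof of Theorem~\ref{th-dec}}\label{app-dec}

Fix $d$ and let $n\to\infty$. By \eqref{eq-sens} and Le Cam's third lemma, the full and composite estimators of $\zeta$, centered at the null value and multiplied by $\sqrt n$, converge jointly to $T_0$ and $T=T_0+T_1$. Here
\[
T_0\sim N\bigl((h_1/\sqrt d,\,h_2),\,(\FI_d^{-1})_{\zeta\zeta}\bigr),\qquad
T_1\sim N\bigl(0,\,(V-\FI_d^{-1})_{\zeta\zeta}\bigr)
\]
are independent. Put $\Sigma=(H^{-1})_{\zeta\zeta}$. By the quadratic expansion, twice the composite log-likelihood ratio converges to $T^T\Sigma^{-1}T$.

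Subtracting the inverse sensitivity matrix of model 1, padded with zeros, from $H^{-1}$ leaves $(H^{-1})_{\cdot\zeta}\Sigma^{-1}(H^{-1})_{\zeta\cdot}$. So the two penalties differ by $2\tr(\Sigma^{-1}V_{\zeta\zeta})$. In the limit, CLAIC therefore selects model 2 when
\begin{equation}\label{eq-rule}
T^T\Sigma^{-1}T>2\tr\{\Sigma^{-1}\Cov(T)\},
\end{equation}
and AIC selects it when $T_0^T\Cov(T_0)^{-1}T_0>2m$.

Now let $d\to\infty$. By \eqref{eq-H},
\begin{equation}\label{eq-Sig}
\kb\,\Sigma_{11}\to B_1,\qquad \Sigma_{22}\to B_2,\qquad \Sigma_{12}=O(1/\kb),
\end{equation}
where the blocks refer to $\zeta_1$ and $\zeta_2$. The same holds for $\Cov(T_0)$ with $d$ in place of $\kb$. Standardize the two blocks of each vector by $\sqrt d\,B_1^{-1/2}$ and $B_2^{-1/2}$. Then $T_0$ converges in law to $(Z_1,Z_2)$, which gives the event for AIC. By Theorem~\ref{th-var}, the second standardized block of $T_1$ tends to zero, and the first, denoted by $D_d$, has covariance matrix
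\begin{equation}\label{eq-Dd}
\Cov(D_d)=(d/\kb^2)\Gamma+o(1+d/\kb^2).
\end{equation}

Part (1) follows from \eqref{eq-rule} and \eqref{eq-Sig}.

For (2), multiply both sides of \eqref{eq-rule} by $d/\kb$. If $\tau<\infty$, then $D_d$ converges in law to $\sqrt\tau D$, and the stated event results. If $\tau=\infty$, divide further by $d/\kb^2$, which removes the contribution of $T_0$. In both cases the boundary of the limiting event has probability zero. The two events coincide if $\tau=0$. If $\tau>0$, they differ when $|Z_1|^2<2m$ and $|D|$ is large, which has positive probability. Passing to subsequences gives the equivalence.

For unbalanced weights, \eqref{eq-Sig} still holds and \eqref{eq-Dd} becomes a lower bound. If $\kb/\sqrt d\not\to\infty$, there is a subsequence along which $\tr\Cov(D_d)$ has a limit in $(0,\infty]$ and $\Cov(D_d)/\tr\Cov(D_d)$ converges. The same argument, with these limits in place of $\tau$ and $\Gamma$, excludes agreement.

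For (3), by \eqref{eq-Sig} the first standardized block enters \eqref{eq-rule} multiplied by $\sqrt{\kb/d}$, and the cross term vanishes in the limit. By \eqref{eq-Dd}, $\sqrt{\kb/d}\,D_d\to0$ in $L^2$. This gives the stated event. It coincides almost surely with the event for AIC exactly when $\kappa=1$. \qed

\subsection{Proof of Theorem~\ref{th-bin}}

\emph{Proof of} (1). With $\chi=(F')^2/\{F(1-F)\}$, we have
\[
a(b)=\E\{X\chi(b+X^T\beta)\}\big/\E\{\chi(b+X^T\beta)\},
\]
where the expectations are over $X$. This function is bounded. The map $g\mapsto-(g\pi)'/\pi$ is injective on functions of polynomial growth, and it sends the affine functions onto the span of the components of $q$. Hence $v^T\Omega v=0$ if and only if $v^Ta$ is affine, and therefore equal to a constant $c$. This means that
\[
\E\{(v^TX-c)\chi(b+X^T\beta)\}=0\quad\text{for all }b.
\]
The left side is a convolution of $\chi$ with a compactly supported signed measure. The Fourier transform of $\chi$ is non-zero near the origin, and that of the measure is entire. So the identity holds if and only if the measure is zero, that is, $\E(v^TX\mid X^T\beta)=c$. This fails for $v=\beta\ne0$.

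\medskip
\emph{Proof of} (2). The argument is related to the absence of moment conditions free of the fixed effect in panel probit models; see Chamberlain~\cite{Ch} and Bonhomme~\cite{Bo}.

Let $c_1,\ldots,c_s$ be the distinct values of $x^T\beta$, and put $p_i(b)=\Phi(b+c_i)$. We first show that the $p_i$ are algebraically independent. Ostrowski's theorem~\cite{Os} concerns a field of meromorphic functions that contains $\mathbb C$ and is closed under differentiation. It says that if primitives of elements of the field are algebraically dependent over it, then some non-trivial linear combination of them, with constant coefficients, belongs to the field.

Apply this to the field generated by $b$, $e^{-b^2/2}$ and the $e^{c_ib}$, and suppose that it contains $\sum_i\gamma_ip_i$. The monomials $e^{-jb^2/2-cb}$ are linearly independent over the rational functions. Ordering them lexicographically, we can expand each element of the field as a formal series in these monomials with rational coefficients, and differentiate term by term. Comparing coefficients of $e^{-(b+c_i)^2/2}$ in the derivative of $\sum_i\gamma_ip_i$ gives a rational function $g$ with
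\[
g'-(b+c_i)g=\gamma_i/\sqrt{2\pi}.
\]
Such a $g$ can have no finite pole. Comparing degrees then gives $g=0$ and $\gamma_i=0$. This proves the independence.

Let $\varphi$ be the influence function of the estimating function, so that $\E(\varphi s_d^T)=I$. For a unit vector $v$, put $g=v^T\varphi$, regarded as a fixed function of the data. Under any $\theta$, the conditional mean of $g$ given $b$ is $P(p_1,\ldots,p_s)$, where $P$ is a polynomial of degree at most $K$ whose coefficients do not depend on $\theta$. Thus $v=\partial_\theta\E_\theta g$ is the value at $P$ of a linear map that does not depend on $d$. By algebraic independence, $P\mapsto\|P(p_1,\ldots,p_s)\|$ is a norm on the finite-dimensional space of such polynomials. Hence
\[
1=|v|\le C_K\|\E(g\mid b)\|\le C_K\|g\|,
\]
and we may take $c_K=C_K^{-2}$.

\medskip
\emph{Proof of} (3). Fix $k\ge2$. By Jensen's inequality and \eqref{eq-hoef}--\eqref{eq-hb},
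\begin{equation}\label{eq-fixed}
\Cov(M_k)\le J\le\FI_k,\qquad J\to\Cov(M_k)\quad\text{as }d\to\infty .
\end{equation}
We claim that $\Cov(M_k)$ is non-singular.

For the probit link, $\FI_k$ is non-singular. Indeed, the univariate margins form a regular probit model in $(\mu,\beta)/\sqrt{1+\sigma^2}$, and the bivariate success probabilities have positive derivative in the correlation $\sigma^2/(1+\sigma^2)$. The claim now follows from (2) and \eqref{eq-fixed}.

For the logit link, $M_k(b)$ is real-analytic in $\sigma^2>0$ for each $b$. Put $p_x=F(\mu+x^T\beta)$ and $\delta_x(b)=F(b+x^T\beta)-p_x$. Since $\partial_{\sigma^2}f_S=\frac12\partial_\mu^2f_S$, the components of $M_k(b)$ converge as $\sigma^2\to0$ to
\[
k\E(X\delta_X),\qquad k\E\delta_X,\qquad
\tbinom k2(\E\delta_X)^2+\tfrac k2\E\{(1-2p_X)\delta_X\}.
\]
These are rational functions of $e^b$, with poles at the distinct points $-e^{-x^T\beta}$. Only the last has double poles, so it has coefficient zero in any linear relation. The residues of the remaining relation give $v^Tx+v_0=0$ on the support of $X$, whence $v=0$ and $v_0=0$.

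The limits are therefore linearly independent, and we can choose $\dim\theta$ values of $b$ at which their determinant is non-zero. The corresponding determinant for $M_k$ is analytic in $\sigma^2$ and not identically zero, so it has countably many zeros. Away from these zeros the components of $M_k$, which are continuous and have mean zero, are linearly independent. Taking the union of the exceptional sets over $k$ proves the claim.

By (1), $\Omega$ is positive definite. Theorem~\ref{th-var} gives the two-sided bound for all large $k$, and \eqref{eq-fixed} gives it for each of the remaining values.

For the decisions, we may assume along a subsequence that $k\to\infty$ or that $k$ is fixed. The first case is Theorem~\ref{th-dec}(2). In the second, $\Sigma$ is fixed in \eqref{eq-rule}, $T_0\to0$, and $T_1$ converges to a non-degenerate centered normal vector. The limiting decision of CLAIC is a non-constant function of this vector, which is independent of $Z_1$. So the decisions are asymptotically independent and do not agree. \qed

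\subsection{Proof of Theorem~\ref{th-rich}}\label{app-rich}

Lagrange interpolation gives $|v_l|\le C_Ld/k$ and
\[
\sum_lv_l(lk)^{1-j}=d^{1-j},\qquad j=0,\ldots,L-1.
\]
Consequently, if $g_k=\sum_{j=0}^{L-2}\gamma_jk^{-j}+O(k^{1-L})$ in $L^2$, then
\[
\sum_lv_lg_{lk}=\gamma_0+O(1/d)+O(dk^{-L})=\gamma_0+o(1).
\]
By Lemma~\ref{lem-exp}, both $M_k$ and $N_k$ have such expansions. Hence $\sum_lv_lM_{lk}\to(\psi,q)$, and $\sum_lv_lN_{lk}(O_1)$ is bounded in $L^2$. The latter has conditional mean zero, so its average over $O_1,\ldots,O_d$ is $O(d^{-1/2})$. By \eqref{eq-hb} and Lemma~\ref{lem-exp}, the $\beta$ block of $\sum_lv_lR_{lk}$ is $O(1)$ and its $\alpha$ block is $O(k^{-1/2})$. Thus \eqref{eq-hoef} gives
\[
u^\beta=W_d+O(1),\qquad u^\alpha=q+o(1).
\]
The full score $s_d$ has the same form. By \eqref{eq-sens}, the symmetric matrix $H$ satisfies
\[
H_{\beta\beta}=dA+O(\sqrt d),\qquad H_{\beta\alpha}=\E\{(u^\beta-W_d)q^T\}=O(1),\qquad H_{\alpha\alpha}\to\FI_\alpha .
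\]
So $H$ is positive definite for large $d$. Block inversion gives $\varphi^\beta=A^{-1}W_d/d+o(d^{-1/2})$ and $\varphi^\alpha=\FI_\alpha^{-1}q+o(1)$, which proves the limits for $V$. In Section~\ref{app-dec}, \eqref{eq-Sig} now holds with $d$ in place of $\kb$, and both standardized blocks of $T_1$ tend to zero. Hence \eqref{eq-rule} has the same limit as the event for AIC. \qed

\subsection{Technical lemmas}

\begin{lemma}[Expansion of the marginal score]\label{lem-exp}
Suppose that A1--A4 hold, including A3. Then $\|\rho_k^\beta\|=O(1)$ and $\|\rho_k^\alpha-q\|=O(k^{-1/2})$. For each $L\ge1$, there are square-integrable functions $\gamma_j(U,b,O_1)$ such that
\[
\Bigl\|\E(\rho_k\mid U,b,O_1)-(\psi,q)-\sum_{j=1}^{L-1}\gamma_jk^{-j}\Bigr\|=O(k^{-L}).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: identities.} By A1--A3, the functions $a$, $\psi$, $q$ and their derivatives are tame. The derivatives of $e$ therefore satisfy the envelope condition in A2. By construction, $\E(e\mid U,b)=0$ and $\E(e\,\partial_b\ell^T\mid U,b)=0$ for every $b$. Differentiating the first identity twice in $b$ gives, for each component of $e$,
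\begin{equation}\label{eq-bart}
\E(\partial_be\mid U,b)=0,\qquad \E(\partial_b^2e+\partial_be\,\partial_b\ell^T\mid U,b)=0 .
\end{equation}

Let $b'$ be drawn from the posterior of the effect given $(U,O_1,\ldots,O_k)$, conditionally independently of $b$. Write $\langle\cdot\rangle$ for the average over $b'$. The data and $b'$ have the same joint law as the data and $b$, so all posterior integrals below are finite almost surely.

The marginal score is the posterior mean of the complete-data score. Integration by parts gives $\langle a(b')\sum_j\partial_b\ell(O_j;b')\rangle=\langle\psi(b')\rangle$. Hence
\begin{equation}\label{eq-rho}
\rho_k=\langle g\rangle,\qquad g=\bigl(W_k(b')-W_k(b)+\psi(b'),\ q(b')\bigr).
\end{equation}
The equality of laws also gives $\|g\|_p=O(k)$ for every $p$.

\emph{Step 2: Taylor expansion.} Fix an integer $N\ge0$, and put $\eps=k^{-1/2}$, $\eta=1/100$ and $\lambda=\log k$. Let $\xi(O)$ collect the derivatives in $b$ of $\ell$ and $e$ of orders $1,\ldots,N+2$, taken at the true effect and centered given $(U,b)$. Put $\Xi=\eps\sum_{j\le k}\xi(O_j)$, and let $\Xi_\ell$ and $\Xi_e$ be its blocks of first derivatives.

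Let $\mathcal G$ be the event that $|b|\le\lambda^{2/3}$, that $|\Xi|\le k^\eta$, and that the sample means of the envelopes of the derivatives of order $N+3$ are at most $k^\eta$. Call a quantity \emph{negligible} if it is $O(k^{-p})$ for every $p$. The Gaussian tail bound and the inequalities of Rosenthal and Markov show that $P(\mathcal G^c)$ is negligible. On $\mathcal G$, every tame function is at most $k^{o(1)}$.

Write $b'=b+\eps t$, and let $\Lambda(t)$ be the log posterior density of $t$ minus its value at zero. On $\mathcal G$, uniformly for $|t|\le k^{2\eta}$,
\begin{align}
\Lambda(t)&=\Xi_\ell^Tt-\tfrac12t^TGt+\sum_{l=1}^N\eps^lP_l(t,\Xi)+O(k^{-2(N+1)/5}),\label{eq-T1}\\
g&=\sum_{l=0}^N\eps^lg_l(t,\Xi)+O(k^{-2(N+1)/5}).\label{eq-T2}
\end{align}
To see this, note that a derivative with multi-index $\nu$ contributes terms of the forms
\[
\eps^{|\nu|-2}t^\nu,\qquad \eps^{|\nu|-1}\Xi_it^\nu,\qquad \eps^{|\nu|}t^\nu,
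\]
with tame coefficients. They come respectively from the conditional means, from the centered sums, and from $\log\pi$, $\psi$ and $q$. No negative power of $\eps$ occurs, because $\partial_b\ell$ and $\partial_be$ have conditional mean zero.

Thus $P_l$ and $g_l$ are polynomials of degree at most $l+2$ with tame coefficients. They are multiplied by $(-1)^l$ under $(t,\Xi)\mapsto(-t,-\Xi)$. In the stated range, the terms of index $l\ge1$ are $O(k^{-2l/5})$, and $g_0=O(k^{5\eta})$.

\emph{Step 3: integration.} Put $t_0=G^{-1}\Xi_\ell$. For large $k$, the ball $|t-t_0|\le k^\eta$ lies in the range of Step 2. On this ball,
\[
\Lambda(t)-\Lambda(t_0)=-\tfrac12(t-t_0)^TG(t-t_0)+o(1),
\]
which is at most $-k^\eta$ on the boundary. By concavity, $\Lambda(t)-\Lambda(t_0)\le-|t-t_0|$ outside the ball. The posterior mass outside the ball is therefore negligible, uniformly on $\mathcal G$. By Cauchy--Schwarz and $\|g\|=O(k)$, its contribution to \eqref{eq-rho} on $\mathcal G$ is negligible in $L^2$.

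Inside the ball, insert \eqref{eq-T1} and \eqref{eq-T2}, and expand the exponential and the reciprocal of the normalizing integral in powers of $\eps$. The coefficients are integrals of polynomials against $N(t_0,G^{-1})$, and extending them to $\mathbb R^r$ makes a negligible change. We obtain, uniformly on $\mathcal G$,
\begin{equation}\label{eq-Q}
\rho_k=\sum_{l=0}^N\eps^lQ_l(\Xi)+O(k^{-(N+1)/3}).
\end{equation}
Each $Q_l$ is a polynomial with tame coefficients that do not depend on $k$, and $Q_l(-\Xi)=(-1)^lQ_l(\Xi)$. The $Q_l(\Xi)$ have bounded moments and $\|\rho_k\|_4=O(k)$. So $\mathcal G^c$ contributes negligibly, and \eqref{eq-Q} also holds in $L^2$.

The leading term is $Q_0^\alpha=q$ and, component by component,
\[
Q_0^\beta=\psi+\Xi_e^TG^{-1}\Xi_\ell+\tfrac12\tr\bigl\{\E(\partial_b^2e\mid U,b)\,(G^{-1}\Xi_\ell\Xi_\ell^TG^{-1}+G^{-1})\bigr\}.
\]
Since $\Cov(\Xi_\ell\mid U,b)=G$, the second identity in \eqref{eq-bart} gives
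\begin{equation}\label{eq-Q0}
\E(Q_0\mid U,b)=(\psi,q).
\end{equation}
Taking $N=1$ in \eqref{eq-Q} proves the two norm bounds.

\emph{Step 4: conditional means.} Given $(U,b,O_1)$, the vector $\Xi$ has mean $\eps\xi(O_1)$. Its cumulants of order $j\ge2$ are $\eps^{j-2}-\eps^j$ times tame functions. So the conditional mean of a monomial of degree $j$ in $\Xi$ is a polynomial in $\eps$ with the parity of $j$, and its constant term does not involve $O_1$.

It follows that $\E\{\eps^lQ_l(\Xi)\mid U,b,O_1\}$ is a polynomial in $\eps^2=1/k$ with square-integrable coefficients. Its constant term is zero for $l\ge1$, and is $(\psi,q)$ for $l=0$ by \eqref{eq-Q0}. Taking $N=3L$ completes the proof.
\end{proof}

\begin{lemma}\label{lem-first}
The relations \eqref{eq-first} hold in every regular model.
\end{lemma}

\begin{proof}
Under A3, this follows from Lemma~\ref{lem-exp}. Assume A3$'$ and put $\omega=\Phi'/\Phi$. We use the standard facts
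\[
-(\log\Phi)''=-\omega'=\omega(\omega+z)\in(0,1),\qquad
\frac c{1+|z|}\le\omega(z)+z\le C(1+|z|).
\]
They show that $\omega$ and each of its derivatives are bounded by a polynomial in $|z|$ times $|\omega'|$. Likewise, each derivative of $\chi(z)=\omega(z)\omega(-z)$ is bounded by a polynomial times $\chi$. Since $a$ is the $\chi$-weighted mean of $X$ given $U$, all derivatives of $a$, $\psi$ and $e$ are polynomially bounded in $b$. Also $G(b)\ge ce^{-b^2}$. Step 1 above therefore remains valid.

We first show that $\|\rho_k\|_4$ is at most a power of $\lambda=\log k$. Put
\[
\iota_j(b)=-\partial_b^2\ell(O_j;b)\in(0,1),\qquad \iota(b)=\sum_{j\le k}\iota_j(b).
\]
For $|b|\le\lambda$ and large $k$, the quantities $\partial_b\ell$, $\partial_b^3\ell$, $e$, $\partial_be$ and $\partial_b^2e$ at $O_j$ are bounded by $\lambda^C\iota_j(b)$. In particular $|(\log\iota)'|\le\lambda^C$.

Given $(U,b)$, the sum $\iota(b)$ has mean $kG(b)$. Chernoff's bound gives $kG(b)\le2\iota(b)+\lambda^2$ outside an event of negligible probability. The variables $\partial_b\ell$, $e$ and $\partial_be$ are conditionally centered, with variances at most $\lambda^{2C}G(b)$. After enlarging $C$, Bernstein's inequality therefore gives, outside an event of negligible probability,
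\begin{equation}\label{eq-bern}
|b|\le\lambda,\qquad
\Bigl|\sum_j\partial_b\ell(O_j;b)\Bigr|+|W_k(b)|+|W_k'(b)|\le\lambda^C\sqrt{1+\iota(b)} .
\end{equation}
By the equality of laws, the same is true with $b'$ in place of $b$.

Suppose that \eqref{eq-bern} holds at both points and, by symmetry, that $\iota(b)\ge\iota(b')$. If $\iota(b)\le\lambda^{6C}$, then $|W_k(b')-W_k(b)|=O(\lambda^{4C})$ directly. Otherwise \eqref{eq-bern} gives
\[
\Bigl|\int_b^{b'}\iota(z)\,dz\Bigr|\le3\lambda^C\sqrt{\iota(b)} .
\]
On this segment, within distance $\lambda^{-C}$ of $b$, the function $\iota$ lies between $\iota(b)/3$ and $3\iota(b)$. For large $k$ this forces $|b'-b|\le9\lambda^C/\sqrt{\iota(b)}\le\lambda^{-C}$. Taylor's formula, with \eqref{eq-bern} and $|W_k''|\le\lambda^C\iota$, then gives $|W_k(b')-W_k(b)|=O(\lambda^{3C})$. The exceptional event is handled by $\|g\|_8=O(k)$. Hence $\|\rho_k\|_4=O(\lambda^{4C})$ by \eqref{eq-rho}, which proves the first relation in \eqref{eq-first}.

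Now let $\mathcal B=\{|b|\le c_0\sqrt\lambda\}$, with $c_0>0$ so small that $G^{-1}\le k^{\eta/2}$ on $\mathcal B$ for large $k$. Steps 2 and 3 apply with $N=0$ and with $\mathcal B$ in place of $\{|b|\le\lambda^{2/3}\}$. They give $\|(\rho_k-Q_0)1_{\mathcal B}\|=O(k^{-1/3})$. The complement of $\mathcal B$ has probability $O(k^{-c'})$ for some $c'>0$, so
\[
\|\rho_k1_{\mathcal B^c}\|\le\|\rho_k\|_4\,P(\mathcal B^c)^{1/4}\to0,\qquad \|(\psi,q)1_{\mathcal B^c}\|\to0 .
\]
The other two relations follow from $Q_0^\alpha=q$ and \eqref{eq-Q0}.
\end{proof}

\end{document}
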